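\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}[defi]{Remark}
\theoremstyle{plain}
\newtheorem{teo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\partial}
\newcommand{\ceq}{\coloneqq}
\DeclareMathOperator{\diam}{diam}

\title[The diameter of small sub-Riemannian balls]{A short proof of the diameter identity for small sub-Riemannian balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Di Marco, Somma and Vittone proved that, in a $C^{1,1}$ sub-Riemannian manifold, balls of small radius $r$ have diameter exactly $2r$, locally uniformly in the centre. We give a short proof in which the construction of a calibration is replaced by one Taylor inequality along one curve.
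\end{abstract}

\maketitle

\section{Introduction}

This note gives an elementary proof of the following theorem of M.~Di Marco, G.~Somma and D.~Vittone~\cite[Theorem~1.1]{DSV}.

\begin{teo}\label{teo_main}
Each point $p$ of a $C^{1,1}$ sub-Riemannian manifold admits a neighbourhood\footnote{No bracket-generating condition is imposed. Neighbourhoods refer to the topology of the manifold, and distances may be infinite.} $V$ and a radius $\bar r>0$ such that
\[
\diam B(q,r)=2r\qquad\text{whenever $q\in V$ and $0<r<\bar r$.}
\]
\end{teo}

Only the lower bound on the diameter needs proof. An asymptotic version, for smooth equiregular structures, was obtained earlier by S.~Don and V.~Magnani~\cite[Theorem~1.3]{DM}; it was extended to continuous structures in~\cite[Theorem~1.3]{DSV}, a result we do not revisit. Di Marco and Somma~\cite[Theorem~1.3]{DS} have since shown that the exact identity can fail for a Riemannian metric of class $C^{1,\alpha}$ for all $\alpha<1$.

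The proof in~\cite{DSV} follows the classical route to the minimality of normal extremals~\cite{LS,Mon}. One issues a family of extremals from a hypersurface, inverts the resulting flow map, and differentiates the flow with respect to the initial point to show that the transported covectors form an exact 1-form, which is then a calibration. The last two steps are delicate for $C^{1,1}$ structures, whose Hamiltonian vector field is only Lipschitz; compare~\cite{KSS,Min}. For smooth structures, M.~J\'o\'zwikowski and W.~Respondek~\cite{JR} proved minimality without calibrations, through a homotopy of controls and a series of Gr\"onwall estimates.

Here we take a single extremal $(\gamma,\lambda)$ through $q$. If a shorter curve $\kappa$ had the same endpoints, we could run it more slowly than $\gamma$ on the same time interval. Taylor's inequality would then show that, in a chart and for a suitable constant $K$, the function
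\begin{equation}\label{eq_F}
F(t)\ceq\langle\lambda(t),\kappa(t)-\gamma(t)\rangle-Kt\,|\kappa(t)-\gamma(t)|^2
\end{equation}
is strictly decreasing, although it vanishes at both ends. The only fact about differential equations that we use is the local existence of solutions. We need neither their dependence on initial data, nor an inverse function theorem, nor Gr\"onwall's lemma, nor the conservation of the Hamiltonian.

Comparison functions like~\eqref{eq_F}, made of a costate term and a quadratic correction, are a known device in optimal control. They go back to Legendre's treatment of the second variation, and underlie the sufficient conditions of V.~Zeidan~\cite{Z83,Z84} and of F.~H.~Clarke and Zeidan~\cite{CZ}. Closer to our problem, a correction of the form $-t|z|^2$ appears in the explicit calibration of straight segments for radial conformal metrics in~\cite[proof of Theorem~3.2]{DS}. Our contribution is to notice that this device, applied to the $1$-homogeneous Hamiltonian, proves Theorem~\ref{teo_main} in full generality.

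As in~\cite{DSV}, the argument also produces minimizers, and gives the following uniform form of~\cite[Corollary~1.2]{DSV}.

\begin{cor}\label{cor_main}
In Theorem~\ref{teo_main}, one can choose $V$ and $\bar r$ so that each $q\in V$ is the midpoint of a length-minimizing curve of length $2\bar r$.
\end{cor}

Section~\ref{sec_proof} contains the definitions and the proofs of both statements.

\section{Proof of Theorem\texorpdfstring{~\ref{teo_main}}{ 1.1}}\label{sec_proof}

The setting is that of~\cite{DSV}. By $C^{1,1}$ we mean $C^1$ with locally Lipschitz derivatives in charts.

\begin{defi}
A \emph{$C^{1,1}$ sub-Riemannian manifold} is a connected smooth $n$-manifold $M$ with a $C^{1,1}$ distribution $\Delta\subseteq TM$ of rank $m\geq1$ and a $C^{1,1}$ metric $g$ on $\Delta$. The norm of $v\in\Delta_x$ is $|v|_x\ceq g_x(v,v)^{1/2}$.
\end{defi}

\begin{defi}
A curve $\sigma:[a,b]\to M$ is \emph{admissible} if it is absolutely continuous and $\dot\sigma\in\Delta_\sigma$ a.e. Its \emph{length} is $L(\sigma)\ceq\int_a^b|\dot\sigma|_\sigma\,dt$. The \emph{distance} $d(x,y)\in[0,+\infty]$ is the infimum of the lengths of admissible curves from $x$ to $y$, and $B(q,r)\ceq\{x\in M:d(q,x)<r\}$.
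\end{defi}

We will use the following standard reparametrization, whose proof is recalled in Appendix~\ref{app_rep}.

\begin{lem}\label{lem_rep}
If $d(x,y)<2s$, there is an admissible curve $\kappa:[-s,s]\to M$ from $x$ to $y$ with $|\dot\kappa|_\kappa<1$ a.e.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{teo_main} and Corollary~\ref{cor_main}]
We work in a chart in which $p=0$ and $\Delta$ has a $C^{1,1}$ orthonormal frame $X_1,\dots,X_m$. The Euclidean scalar product and norm are denoted by $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

\smallskip
\emph{Step 1: the Hamiltonian.} For $\xi\in\R^n$ set $h(x,\xi)\ceq\big(\sum_{i=1}^m\langle\xi,X_i(x)\rangle^2\big)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_CS}
\langle\xi,v\rangle\leq h(x,\xi)\,|v|_x\qquad\text{for all }v\in\Delta_x.
\end{equation}
Where $h$ is positive, it is $C^{1,1}$ and $\pp_\xi h=h^{-1}\sum_i\langle\xi,X_i\rangle X_i$, so that
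\begin{equation}\label{eq_euler}
\pp_\xi h\in\Delta_x,\qquad|\pp_\xi h|_x=1,\qquad\langle\xi,\pp_\xi h\rangle=h.
\end{equation}
Choose $\xi_0$ with $h(0,\xi_0)>0$, and then $\rho\in(0,1]$ such that $h$ is defined and positive on the compact convex set
\[
N\ceq\{(x,\xi):|x|\leq\rho,\ |\xi-\xi_0|\leq\rho\}.
\]
Let $K>0$ be so large that $\nabla h$ is bounded by $K$ and $K$-Lipschitz on $N$, and that $|v|\leq K|v|_x$ for $|x|\leq\rho$ and $v\in\Delta_x$. For $(x,\xi),(y,\eta)\in N$, Taylor's inequality and the last identity in~\eqref{eq_euler} give
\begin{equation}\label{eq_taylor}
h(y,\eta)\leq\langle\pp_xh(x,\xi),y-x\rangle+\langle\eta,\pp_\xi h(x,\xi)\rangle+\frac K2\big(|y-x|^2+|\eta-\xi|^2\big).
\end{equation}

\emph{Step 2: the curve.} Set $V\ceq\{|x|<\rho/5\}$ and $\bar r\ceq\rho/(5K)$, and fix $q\in V$. Since $|\nabla h|\leq K$ on $N$, the Cauchy problem
\begin{equation}\label{eq_ham}
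\dot\gamma=\pp_\xi h(\gamma,\lambda),\qquad\dot\lambda=-\pp_xh(\gamma,\lambda),\qquad(\gamma(0),\lambda(0))=(q,\xi_0)
\end{equation}
has a solution $(\gamma,\lambda):[-\bar r,\bar r]\to N$, with $|\gamma-q|\leq\rho/5$ and $|\lambda-\xi_0|\leq\rho/5$. By~\eqref{eq_euler}, $\gamma$ is admissible and has unit speed. We claim that
\begin{equation}\label{eq_claim}
d(\gamma(-s),\gamma(s))\geq2s\qquad\text{for all }s\in(0,\bar r].
\end{equation}
The case $s=\bar r$ gives Corollary~\ref{cor_main}. For $0<s<r<\bar r$ the points $\gamma(\pm s)$ lie in $B(q,r)$, so~\eqref{eq_claim} and the triangle inequality yield $2s\leq\diam B(q,r)\leq2r$. Letting $s\nearrow r$ gives Theorem~\ref{teo_main}.

\smallskip
\emph{Step 3: the comparison.} Suppose that~\eqref{eq_claim} fails for some $s$. By Lemma~\ref{lem_rep} there is an admissible $\kappa:[-s,s]\to M$ with $\kappa(\pm s)=\gamma(\pm s)$ and $|\dot\kappa|_\kappa<1$ a.e. As long as $\kappa$ stays in $\{|x|\leq\rho\}$ its Euclidean speed is at most $K$, so $|\kappa-q|\leq\rho/5+2Ks\leq3\rho/5$ and $|\kappa|<4\rho/5$. Hence $\kappa$ never leaves that set, and these bounds hold on all of $[-s,s]$. Put
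\[
z(t)\ceq\kappa(t)-\gamma(t),\qquad\mu(t)\ceq\lambda(t)-2Kt\,z(t).
\]
As $2K\bar r\leq1$, we have $|\mu-\lambda|\leq|z|\leq4\rho/5$. Thus $(\kappa,\mu)\in N$, and in particular $h(\kappa,\mu)>0$. Now apply~\eqref{eq_CS}, and then~\eqref{eq_taylor} with $(x,\xi)=(\gamma,\lambda)$ and $(y,\eta)=(\kappa,\mu)$. In view of~\eqref{eq_ham}, we get
\[
\langle\mu,\dot\kappa\rangle<h(\kappa,\mu)\leq-\langle\dot\lambda,z\rangle+\langle\mu,\dot\gamma\rangle+K|z|^2\qquad\text{a.e.}
\]
Therefore the absolutely continuous function $F=\langle\lambda,z\rangle-Kt|z|^2$ satisfies
\[
\dot F=\langle\dot\lambda,z\rangle+\langle\mu,\dot\kappa-\dot\gamma\rangle-K|z|^2<0\qquad\text{a.e.\ in }[-s,s].
\]
But $z(\pm s)=0$, so $F(-s)=F(s)=0$. This contradiction proves~\eqref{eq_claim}.
\end{proof}

\begin{rem}
The rank need not be constant. Let $X_1,\dots,X_m$ be any $C^{1,1}$ vector fields, not all zero at $p$. Let $\Delta_x$ be their span at $x$, with the norm $|v|_x\ceq\min\{|u|:u\in\R^m,\ v=\sum_iu_iX_i(x)\}$. Then~\eqref{eq_CS} still holds. So does~\eqref{eq_euler}: the formula for $\pp_\xi h$ gives $|\pp_\xi h|_x\leq1$ and $\langle\xi,\pp_\xi h\rangle=h$, and then~\eqref{eq_CS} forces $|\pp_\xi h|_x=1$. The rest of the proof is unchanged.
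\end{rem}

\appendix

\section{Reparametrization of admissible curves}\label{app_rep}

\begin{proof}[Proof of Lemma~\ref{lem_rep}]
Take an admissible $\sigma:[0,1]\to M$ from $x$ to $y$ with $\varepsilon\ceq2s-L(\sigma)>0$. The function $\varphi(\tau)\ceq-s+\int_0^\tau(|\dot\sigma|_\sigma+\varepsilon)$ maps $[0,1]$ onto $[-s,s]$ and has an increasing Lipschitz inverse, so $\kappa\ceq\sigma\circ\varphi^{-1}$ is absolutely continuous. The chain rule gives $\dot\kappa\circ\varphi=\dot\sigma/(|\dot\sigma|_\sigma+\varepsilon)$ a.e.\ in $[0,1]$. Being absolutely continuous, $\varphi$ maps null sets to null sets. Hence $\dot\kappa\in\Delta_\kappa$ and $|\dot\kappa|_\kappa<1$ a.e.\ in $[-s,s]$.
\end{proof}

\end{document}
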